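# Spectral sums of a unitary without inverse queries: Near-optimal complexity for every continuous function and optimal complexity for the trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Many characteristics of an unknown $d$-dimensional unitary $U$ are spectral sums $\frac1d\operatorname{Tr}h(U)$. We ask how many controlled-$U$ queries are needed to estimate such a sum to error $\varepsilon$, with probability $2/3$ on every input, when the inverse of $U$ is unavailable.

For every continuous real function $h$, every $d$ and every $\varepsilon$, we determine this number up to factors polylogarithmic in $d$ and a constant rescaling of $\varepsilon$. The answer is an explicit expression in the modulus of continuity and the best trigonometric approximations of $h$.

For the normalized trace we determine the complexity up to an absolute constant. When $d\ge2$ and $\varepsilon\le1/2$, it is $\Theta(\varepsilon^{-2})$ for $\varepsilon\ge d^{-1/2}$, and otherwise
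$$\Theta\left(\frac1\varepsilon+\frac{d\log d}{\log(e+\varepsilon d\log d)}\right).$$
This closes the gap left by Tang and Wright. The algorithm is a Hadamard test that uses a power of $\det U$ as its phase reference. The lower bound reduces an arbitrary adaptive algorithm to an approximation problem in one variable.

## 1 Introduction

An experimenter can usually run an unknown unitary process forward, but not backward. Often only one number about the process is wanted. Full tomography costs $\Theta(d^2/\varepsilon)$ queries [HKOT23], whereas the Hadamard test estimates $\frac1d\operatorname{Tr}U$ with $O(\varepsilon^{-2})$ queries in any dimension. It is therefore natural to ask how the cost depends on the function being estimated.

Suruga [Sur25] posed this question for functions on $\mathsf U(d)$, with access only to the controlled operation C-$U$. He characterized the number of queries needed to make the Haar-averaged bias small. For the Probably Approximately Correct (PAC) criterion, which also controls fluctuations, he gave upper bounds proportional to $\varepsilon^{-2}$ and matching lower bounds for specific functions at constant precision. His lower bounds also hold when $U^*$ is available, so they do not measure the cost of lacking it.

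That cost can be substantial. With inverses, the normalized trace takes $O(1/\varepsilon)$ queries [BHMT02]. Without them, Tang and Wright [TW25] proved the lower bound $\Omega(\min\{d,\varepsilon^{-2}\})$ for both trace estimation and amplitude estimation. They conjectured that the upper bound $O(\min\{d^2/\varepsilon,\varepsilon^{-2}\})$ is tight. Later estimators lowered the power of $d$ multiplying $1/\varepsilon$ [Che25, HLS+26], and Allen et al. [ACC+26] proved that amplitude estimation needs $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ forward queries. To our knowledge, the complexity of the trace has remained open for $\varepsilon\ll d^{-1/2}$.

The trace is the simplest *spectral sum*
$$S_h(U):=\frac1d\operatorname{Tr}h(U)=\frac1d\sum_{j=1}^d h(z_j),$$
where $z_1,\dots,z_d$ are the eigenvalues of $U$ and $h$ is a function on the unit circle $\mathbb T$. Schatten distances from a target and the log-modulus of the characteristic polynomial also have this form. For Hermitian matrices, spectral sums and entries of matrix functions have been studied in [CM18, MS23, JLS+26, ZS26], largely through approximate degree. Those works use other access models and do not address the absence of the inverse.

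### 1.1 Our contributions

We solve the PAC estimation problem for spectral sums.

1. Our first result determines the complexity of $S_h$ for every continuous real $h$, up to polylogarithmic factors and a constant rescaling of $\varepsilon$.
2. Our second result determines the complexity of the trace, and of the trace of every positive power, up to an absolute constant.

**Definition.** For $f:\mathsf U(d)\to\mathbb C$, let $Q_\varepsilon(f)$ be the least number of C-$U$ queries with which an algorithm outputs, for every $U$, a number within $\varepsilon$ of $f(U)$ with probability at least $2/3$. Write $Q_\varepsilon(h,d):=Q_\varepsilon(S_h)$.

Only queries are counted. Algorithms may be adaptive and may use any number of ancillas.

#### 1.1.1 First result

Let $E_k(h)$ be the uniform distance from $h$ to the trigonometric polynomials of degree at most $k$. Define
$$\mathsf{Slope}_\varepsilon(h):=\sup\left\{\frac1{|\theta-\theta'|}\ :\ |h(e^{i\theta})-h(e^{i\theta'})|>\varepsilon\right\},$$
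$$\mathsf{Tail}_{\varepsilon,d}(h):=\max_{k\ge0:\ E_k(h)>\varepsilon}\ (k+1)\min\left\{d,\ \frac{E_k(h)^2}{\varepsilon^2}\right\}.$$
Each is zero if the set in its definition is empty.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every continuous $h:\mathbb T\to\mathbb R$, every $d\ge1$ and every $\varepsilon>0$. With $\ell:=\log(2+\min\{d,E_0(h)/\varepsilon\})$,*
$$\frac1C\left(\mathsf{Slope}_{C\varepsilon}(h)+\frac{\mathsf{Tail}_{C\varepsilon,d}(h)}{\ell}\right)\le Q_\varepsilon(h,d)\le C\left(\mathsf{Slope}_{\varepsilon/C}(h)+\ell^2\,\mathsf{Tail}_{\varepsilon/C,d}(h)\right).$$

**Remarks on Theorem 1.**

- The quantity $\mathsf{Rep}_\varepsilon$ of [Sur25] records where the Fourier tail of a function drops below the tolerance. Under the PAC criterion, the size of the tail at every earlier degree matters too. Its effect is capped by the dimension.
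- With inverse queries, $\mathsf{Slope}$ alone gives the complexity, up to a polylogarithm of $E_0(h)/\varepsilon$ and a constant rescaling of $\varepsilon$ (Proposition 5). Thus $\mathsf{Tail}$ describes the price of having no inverse.
- Some growing factor is necessary in the upper bound. For $h=\operatorname{Re}z$ and $\varepsilon=1/d$, both quantities are $\Theta(d)$, while Theorem 2 gives the complexity $\Theta(d\log d/\log\log d)$. We do not determine the best powers of $\ell$.
- The theorem concerns spectral sums. For an arbitrary class function we prove only that the problem is exactly as hard as its restriction to diagonal unitaries (Proposition 3).

#### 1.1.2 Second result

For $d\ge2$, put
$$\mathsf T(d,\varepsilon):=\begin{cases}\varepsilon^{-2}&\text{if }\varepsilon\ge d^{-1/2},\\[1mm] \dfrac1\varepsilon+\dfrac{d\log d}{\log(e+\varepsilon d\log d)}&\text{if }\varepsilon<d^{-1/2}.\end{cases}$$
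This changes by at most a constant factor when $d$ or $\varepsilon$ does.

**Theorem 2.** *For all integers $d\ge2$ and $k\ge1$, and all $0<\varepsilon\le1/2$,*
$$Q_\varepsilon\left(\tfrac1d\operatorname{Tr}U^k\right)=\Theta\big(k\,\mathsf T(d,\varepsilon)\big),$$
*with absolute constants. The same holds for the real part.*

For $k=1$, the first branch of $\mathsf T$ is the known regime [TW25]. The second branch has the following consequences.

| Precision | Forward queries |
|---|---|
| $\varepsilon=d^{-a}$ with fixed $\frac12\le a<1$ | $\Theta(d)$ |
| $\varepsilon=1/d$ | $\Theta(d\log d/\log\log d)$ |
| $\varepsilon\le1/(d\log d)$ | $\Theta(1/\varepsilon)$ |

Thus the precision can be improved from $d^{-1/2}$ to $d^{-0.99}$ at only a constant-factor cost. Below $1/(d\log d)$, inverse queries save at most a constant factor. This contrasts with amplitude estimation, where a factor $\sqrt d$ persists at all high precisions [ACC+26].

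### 1.2 Proof techniques

**Lower bounds.** On the input $\operatorname{diag}(z_1,\dots,z_d)$, the final state $\Psi(z)$ of a forward-only algorithm is a polynomial in the $z_j$, with no complex conjugates. If the output observable $X$ approximates $\sum_jh(z_j)$, then for small $s$,
$$e^{isX}\Psi(z)\approx\prod_j e^{ish(z_j)}\,\Psi(z).$$
The left side is still a polynomial, so the product on the right must create almost no negative frequencies.

We divide both the error and the $n$ queries among the eigenvalues. This produces a one-variable polynomial of "cost" $O(n/d)$ that remains within $O(d^{-1/2})$ of a polynomial after multiplication by $e^{ish}$. Both main lower bounds follow from this statement.

Our cost is the local Dirichlet integral [RS91]. Its sum over the variables equals the Las Vegas complexity of Belovs and Yolcu [BY23]. A related quadratic form appears in [ACC+26], which also works one variable at a time and uses repeated eigenvalues.

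**Upper bounds.** The totally antisymmetric state holds one copy of every eigenvector of $U$. It was used to find eigenvectors in [HB01] and to estimate the determinant in [AS25].

Forward queries cannot in general implement $e^{ish(z_j)}$ on the $j$th eigenvector. For smooth $h$, however, quantum signal processing [LC17, MW24] can approximate $z_j^Ne^{ish(z_j)}$. The product over all eigenvectors is
$$(\det U)^N\,e^{is\operatorname{Tr}h(U)}.$$
We run this with $s$ in superposition and the same $N$ in every branch, so the determinant becomes a global phase. For two branches this is a Hadamard test whose reference arm applies $(\det U)^N$. The rough part of $h$ is handled by multilevel sampling, as in [Gil08].

### 1.3 Organization of the paper

Section 2 collects the preliminaries. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 gives applications, and the Appendix contains two elementary lemmas.

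## 2 Preliminaries

We regard functions on $\mathbb T$ also as functions of $\theta$, where $z=e^{i\theta}$, and derivatives are taken in $\theta$. The symbols $dz$ and $dw$ denote normalized arc length. A *polynomial* has only nonnegative powers of its variables, while a *trigonometric polynomial* may have frequencies of both signs. Inner products are antilinear in the first argument. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Prerequisites from approximation theory

Let $\omega(h,t)$ be the largest change of $h$ between two angles at distance at most $t$. Cutting an arc of length $t$ into $\lfloor t\,\mathsf{Slope}_\varepsilon(h)\rfloor+1$ equal pieces gives
$$\omega(h,t)\le\varepsilon\big(1+t\,\mathsf{Slope}_\varepsilon(h)\big).\tag{1}$$

The following results are classical; see [DL93, Sze75].

**Fact 1.**

- (Jackson) For continuous $h$, $E_k(h)\le C\omega(h,1/(k+1))$.
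- (Favard) For real $F\in C^\nu(\mathbb T)$ and $\nu\ge1$, $E_N(F)\le\frac\pi2(N+1)^{-\nu}\|F^{(\nu)}\|_{\sup}$.
- (Bernstein) A trigonometric polynomial $g$ of degree at most $K$ satisfies $\|g'\|_{\sup}\le K\|g\|_{\sup}$ and $|g(\theta+iy)|\le e^{K|y|}\|g\|_{\sup}$.
- (Fejér–Riesz) A nonnegative trigonometric polynomial of degree at most $K$ equals $|q|^2$ for a polynomial $q$ of degree at most $K$.

**Fact 2.** *For $\beta\in C_c^\infty(\mathbb R)$, the operator that multiplies the $l$th Fourier coefficient by $\beta(l/\kappa)$ is bounded in the supremum norm, uniformly in $\kappa>0$.*

Indeed, this operator integrates rotations against the Fourier transform of $\beta$, which is integrable.

Fix a smooth even function $\phi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Let $V_\kappa$ be the operator with multiplier $\phi(l/\kappa)$. It fixes trigonometric polynomials of degree at most $\kappa$. Hence
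$$\deg V_\kappa h<2\kappa,\qquad\|h-V_\kappa h\|_{\sup}\le CE_{\lfloor\kappa\rfloor}(h).\tag{2}$$

### 2.2 Algorithms and their complexity

After purification, an $n$-query algorithm alternates $n$ applications of C-$U$ with input-independent unitaries on a finite-dimensional space $\mathcal H$. It then measures in the computational basis and outputs a function of the outcome. Taking medians reduces the failure probability to any fixed constant at constant overhead.

For $U=\operatorname{diag}(z_1,\dots,z_d)$, a query has the form
$$\Pi_0+\sum_{j=1}^dz_j\Pi_j,\tag{3}$$
where the $\Pi_j$ are mutually orthogonal projections summing to the identity. The final state $\Psi(z)$ is therefore a polynomial of degree at most $n$, with norm one on $\mathbb T^d$.

**Lemma 1.** *If $Q_\varepsilon(h,d)\le n$, then $\mathsf{Slope}_{2\varepsilon}(h)\le3n$. This remains true when inverse queries are allowed.*

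*Proof.* Suppose that $|h(z)-h(w)|>2\varepsilon$. The output distributions on $zI$ and $wI$ are then at total variation distance at least $1/3$. Replacing the queries one at a time shows that the final states are at distance at most $n|z-w|$. ∎

**Lemma 2.** *For $1\le d'\le d$, $Q_{2\varepsilon}(h,d')\le Q_\varepsilon(h,d)$.*

*Proof.* Given $W\in\mathsf U(d')$, let $m=\lfloor d/d'\rfloor$ and $U=(W\otimes I_m)\oplus I_{d-md'}$. One query to C-$W$ implements C-$U$. Up to a known constant, $S_h(U)$ equals $(md'/d)S_h(W)$, and $md'/d\ge1/2$. ∎

## 3 Lower bound

### 3.1 From $d$ eigenvalues to one

For a polynomial $\chi(w)=\sum_la_lw^l$ with coefficients in a Hilbert space, and for $z\in\mathbb T$, define
$$D_z(\chi):=\int_{\mathbb T}\frac{\|\chi(w)-\chi(z)\|^2}{|w-z|^2}\,dw=\sum_{m\ge1}\Big\|\sum_{l\ge m}a_lz^l\Big\|^2.$$
The second expression follows by expanding the difference quotient in powers of $w$. It gives
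$$D_z(w\chi)=D_z(\chi)+\|\chi(z)\|^2,\qquad\int_{\mathbb T}D_z(\chi)\,dz=\sum_ll\,\|a_l\|^2.\tag{4}$$
For a polynomial in $d$ variables and $z\in\mathbb T^d$, let $D_z^{(j)}$ be this quantity in the $j$th variable, with the others fixed at $z$.

**Lemma 3.** *The final state of an $n$-query algorithm satisfies $\sum_jD_z^{(j)}(\Psi)\le n$ for every $z\in\mathbb T^d$.*

*Proof.* The sum is initially zero, and input-independent unitaries preserve it. Each $D_z^{(j)}$ is additive over the orthogonal ranges of the projections in (3). By (4), a query applied to a state $\psi$ increases $D_z^{(j)}$ by $\|\Pi_j\psi(z)\|^2$. These increments sum to at most one. ∎

The next proposition is the core of the lower bound.

**Proposition 1.** *Let $h$ be continuous and real, let $n\ge1$, and suppose that $Q_\varepsilon(h,d)\le n$. For every real $s$ with $|s|\le1/(40\varepsilon d)$, there are polynomials $\chi,\widetilde\chi$ with values in a common Hilbert space such that, for all $z\in\mathbb T$,*
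$$0.99\le\|\chi(z)\|^2\le1,\qquad D_z(\chi)\le C_0\frac nd,\qquad\big\|e^{ish(z)}\chi(z)-\widetilde\chi(z)\big\|\le\frac1{10\sqrt d}.$$
*Here $C_0$ is an absolute constant.*

*Proof.* Reduce the failure probability to $1/3200$, using $n'$ queries with $1\le n'\le Cn$. Let $\Psi$ be the final state, and let $X$ be the diagonal observable equal to $d$ times the output. Put $\Phi(z)=\sum_jh(z_j)$ and $\varphi=e^{ish}$. For every $z\in\mathbb T^d$,
$$\big\|e^{isX}\Psi(z)-e^{is\Phi(z)}\Psi(z)\big\|^2\le(s\varepsilon d)^2+\frac4{3200}\le\frac1{400}.\tag{5}$$

*Step 1: the bounds on average.* Fix a Borel probability measure $\mu$ on $\mathbb T$. Let $P$ be the orthogonal projection in $L^2(\mu)$ onto the span of $1,z,\dots,z^{n'}$. Define the contraction $Af:=P(\varphi f)$.

Write $P_j$ and $A_j$ for these operators acting on the $j$th variable of $L^2(\mu)^{\otimes d}\otimes\mathcal H$. Set
$$\Psi_j:=A_1\cdots A_{j-1}\Psi\qquad(1\le j\le d+1).$$
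Then $\Psi_{d+1}=P^{\otimes d}(e^{is\Phi}\Psi)$. The projection $P^{\otimes d}$ fixes the polynomial $e^{isX}\Psi$, so (5) gives $\|\Psi_{d+1}\|^2\ge1-1/400$. Since $|\varphi|=1$, Pythagoras' theorem gives
$$\sum_{j=1}^d\big\|(I-P_j)\varphi(z_j)\Psi_j\big\|^2=\sum_{j=1}^d\big(\|\Psi_j\|^2-\|\Psi_{j+1}\|^2\big)\le\frac1{400}.\tag{6}$$

For $w\in\mathbb T$, define
$$\chi_j(w):=A_1\cdots A_{j-1}\big(\Psi|_{z_j=w}\big)\in L^2(\mu)^{\otimes(d-1)}\otimes\mathcal H.$$
This is a polynomial in $w$ that represents $\Psi_j$. It is obtained by applying a fixed contraction to $\Psi|_{z_j=w}$. Consequently $\|\chi_j(w)\|\le1$ for every $w\in\mathbb T$, and
$$\int D_w(\chi_j)\,d\mu(w)\le\int D_z^{(j)}(\Psi)\,d\mu^{\otimes d}(z).$$

Let $\widetilde\chi_j$ be a polynomial representing $P(\varphi\chi_j)$. Put
$$\chi=d^{-1/2}\bigoplus_j\chi_j,\qquad\widetilde\chi=d^{-1/2}\bigoplus_j\widetilde\chi_j.$$
Consider the continuous function
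$$G(z):=\big(1-\|\chi(z)\|^2\big)+\frac{d}{400n'}D_z(\chi)+d\,\|\varphi(z)\chi(z)-\widetilde\chi(z)\|^2.$$
Each of its three terms has $\mu$-integral at most $1/400$. These bounds follow, respectively, from $\|\Psi_j\|\ge\|\Psi_{d+1}\|$, from Lemma 3, and from (6). Thus $\int G\,d\mu\le3/400$.

*Step 2: the bounds at every point.* Let $\mathcal G\subset C(\mathbb T)$ consist of the functions $G$ obtained from all pairs of polynomials $(\chi,\widetilde\chi)$ with $\|\chi\|\le1$ on $\mathbb T$. Taking direct sums with weights $\sqrt\lambda$ and $\sqrt{1-\lambda}$ shows that $\mathcal G$ is convex.

Suppose that $\mathcal G$ were disjoint from the open convex set $\{g:\max g<1/100\}$. The Hahn–Banach theorem would give a separating measure. This measure is positive, because the open set is closed under subtracting nonnegative functions. After normalization, it is a probability measure $\mu$ with $\int G\,d\mu\ge1/100$ for all $G\in\mathcal G$. This contradicts Step 1.

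Hence some $G\in\mathcal G$ is below $1/100$ everywhere. Its three terms are nonnegative, and bounding each of them proves the proposition. ∎

### 3.2 General spectral sums

**Lemma 4.** *Let $g$ be continuous and real. Suppose that $n\ge1$, $Q_\varepsilon(g,d)\le n$ and $\|g\|_{\sup}\le4\varepsilon d$. Then $g$ is uniformly within $48\varepsilon\sqrt d$ of a trigonometric polynomial with no frequency below $-C_1(n/d)\log(2d)$, where $C_1$ is an absolute constant.*

*Proof.* Apply Proposition 1 with $s=1/(40\varepsilon d)$, so that $|sg|\le1/10$. Put $b=\lfloor400C_0n/d\rfloor$, and let $\xi$ be the Fejér mean of $\chi$ of degree $b$. The Fejér kernel is a probability density and satisfies
$$\frac1{b+1}\left|\frac{1-w^{b+1}}{1-w}\right|^2\le\frac4{(b+1)|1-w|^2}.$$
By Jensen's inequality,
$$\|\xi(z)\|\le1,\qquad\|\xi(z)-\chi(z)\|^2\le\frac{4D_z(\chi)}{b+1}\le\frac1{100}.$$

The trigonometric polynomials $v=\langle\xi,\chi\rangle$ and $u=\langle\xi,\widetilde\chi\rangle$ have no frequency below $-b$. They satisfy
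$$|v-1|\le0.11,\qquad|u-e^{isg}v|\le\frac1{10\sqrt d}.$$
In particular, $u$, $v$ and $e^{isg}v$ all lie in the disc of radius $1/2$ about $1$. The principal logarithm is $2$-Lipschitz on that disc, so
$$|\log u-\log v-isg|\le\frac1{5\sqrt d}.$$

Replace both logarithms by their Taylor polynomials of degree $m=\lceil\log_2(2\sqrt d)\rceil$ about $1$. This adds an error of at most $2\cdot2^{-m}\le1/\sqrt d$. The resulting trigonometric polynomial has no frequency below $-mb$. Dividing by $is$ finishes the proof. ∎

**Lemma 5.** *There is an absolute constant $C_2\ge2$ with the following property. If $n\ge1$, $Q_\varepsilon(h,d)\le n$ and $\kappa\ge C_2(n/d)\log(2d)$, then*
$$\|(V_{2\kappa}-V_\kappa)h\|_{\sup}\le C\varepsilon\sqrt d.$$

*Proof.* Put $g(z)=h(e^{i/\kappa}z)-h(z)$. Running the algorithm on $e^{i/\kappa}U$ and on $U$ gives $Q_{2\varepsilon}(g,d)\le Cn$. Since $\kappa\ge n/d$, Lemma 1 and (1) give
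$$\|g\|_{\sup}\le2\varepsilon(1+3n/\kappa)\le8\varepsilon d.$$
By Lemma 4, if $C_2$ is large enough, then $g$ is within $96\varepsilon\sqrt d$ of a trigonometric polynomial whose frequencies all exceed $-\kappa$.

The function
$$\beta(x)=\mathbf 1_{x<0}\,\frac{\phi(x/2)-\phi(x)}{e^{ix}-1}$$
is smooth and supported in $[-4,-1]$. The multiplier $\beta(l/\kappa)$ therefore annihilates that trigonometric polynomial. It maps $g$ to the negative-frequency half of $(V_{2\kappa}-V_\kappa)h$, because $\hat g(l)=(e^{il/\kappa}-1)\hat h(l)$.

Fact 2 bounds this half by $C\varepsilon\sqrt d$. The other half is its complex conjugate. ∎

**Proposition 2.** *There is an absolute constant $B\ge1$ such that $\mathsf{Tail}_{B\varepsilon,d}(h)\le C\ell\,Q_\varepsilon(h,d)$.*

*Proof.* Let $n=Q_\varepsilon(h,d)$. If $n=0$, Lemma 1 gives $E_0(h)\le\varepsilon$, and the claim is trivial. Otherwise, fix $k$ with $E:=E_k(h)>B\varepsilon$, and put
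$$d'=\min\{d,\lfloor E^2/(B\varepsilon)^2\rfloor\}\ge1,\qquad\kappa=(k+1)/2.$$
Since $\log(2d')\le C\ell$, it suffices to prove that
$$\kappa<C_2(n/d')\log(2d').$$
Suppose not.

Let $I=\lceil\log_2d'\rceil$, and let $d_i=\lceil d'/2^i\rceil$ for $0\le i<I$. Then $d_i\le2d'/2^i$ and $2^i\kappa\ge C_2(n/d_i)\log(2d_i)$. Lemma 2 allows us to apply Lemma 5 in dimension $d_i$. Hence
$$\sum_{i<I}\|(V_{2^{i+1}\kappa}-V_{2^i\kappa})h\|_{\sup}\le C\varepsilon\sum_{i<I}\sqrt{d_i}\le C\varepsilon\sqrt{d'}.$$
Moreover, $2^I\kappa\ge d'\kappa\ge n$. By (2), Jackson's inequality, (1) and Lemma 1,
$$\|h-V_{2^I\kappa}h\|_{\sup}\le CE_n(h)\le C\varepsilon.$$
The degree of $V_\kappa h$ is at most $k$. Adding the last two displays therefore gives
$$E\le C\varepsilon\sqrt{d'}\le CE/B,$$
where $C$ does not depend on $B$. This is a contradiction when $B>C$. ∎

Lemma 1 and Proposition 2 prove the lower bound in Theorem 1.

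### 3.3 The trace function

We now prove the lower bound in Theorem 2. Let $h=\operatorname{Re}z^k$ and $n=Q_\varepsilon(h,d)$. The angles given by $k\theta=\pi/2\pm2\varepsilon$ show that $\mathsf{Slope}_{2\varepsilon}(h)\ge k/(4\varepsilon)$. Thus
$$n\ge k/(12\varepsilon).\tag{7}$$

Let $0<\tau\le1/(80\varepsilon d)$, and apply Proposition 1 with $s=2\tau$. Write $\chi=\sum_la_lz^l$, and group the coefficients as
$$b_l=(a_{kl},a_{kl+1},\dots,a_{kl+k-1}).$$
Integrating over the circle and using (4) gives
$$0.99\le\sum_l\|b_l\|^2\le1,\qquad\sum_ll\,\|b_l\|^2\le N:=\frac{C_0n}{kd}.\tag{8}$$

Here $e^{ish}=e^{i\tau z^k}e^{i\tau z^{-k}}$. Multiply $e^{ish}\chi-\widetilde\chi$ by $e^{-i\tau z^k}$, which has no negative frequencies and has modulus at most $e^\tau$. It follows that the negative-frequency part of $e^{i\tau z^{-k}}\chi$ has $L^2$ norm at most
$$\eta:=\frac{e^\tau}{10\sqrt d}.$$
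Its coefficients at the frequencies $-k(j+1),\dots,-kj-1$ together form the vector
$$c_j:=\sum_{l\ge0}\frac{(i\tau)^{j+l+1}}{(j+l+1)!}\,b_l.\qquad\text{Hence}\quad\|c_j\|\le\eta\quad(j\ge0).\tag{9}$$

**The bound $k\min\{d,\varepsilon^{-2}\}$.** Suppose first that $\varepsilon\sqrt d\le1/16$, and take $\tau=1/(5\sqrt d)$. If $N\le1/100$, then (8) gives $\|b_0\|\ge0.98$ and $\|b_l\|\le0.1$ for $l\ge1$. Therefore $\|c_0\|\ge0.88\tau>\eta$, contradicting (9). So $n\ge ckd$. This argument also applies when $d=1$.

In general, apply Lemma 2 with $d'=\min\{d,\lfloor(32\varepsilon)^{-2}\rfloor\}$. If $d'=0$, use (7) instead. We obtain
$$n\ge ck\min\{d,\varepsilon^{-2}\}.\tag{10}$$
This proves the claim for $\varepsilon\ge d^{-1/2}$.

**The logarithmic term.** Now let $\varepsilon<d^{-1/2}$, and take $\tau=1/(80\varepsilon d)$. Put
$$M=\lceil10^6(N+\tau+1)\rceil,\qquad R=M/\tau\ge10^6.$$
By (7) and (10), $M\le CN$. By (8), some index $l_0\le2N\le M/2$ satisfies
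$$\|b_{l_0}\|^2\ge\frac{0.49}{2N+1}\ge4^{-M}.$$

Consider $Y(x)=\sum_lb_l(i\tau x)^l/l!$. The beta integral and (9) give, for $0\le j\le M$,
$$\left\|\int_0^1(1-x)^jY(x)\,dx\right\|=\frac{j!}{\tau^{j+1}}\|c_j\|\le\eta R^{M+1}.$$
On $[0,1]$, the terms of $Y$ of degree greater than $M$ have total norm at most
$$\frac{2\tau^{M+1}}{(M+1)!}\le2(e/R)^{M+1}.$$

Apply Lemma 7 of the Appendix to the remaining part of $Y$, and consider its coefficient of $x^{l_0}$. Since $l_0!/\tau^{l_0}\le R^{M/2}$, we obtain
$$2^{-M}\le\|b_{l_0}\|\le144^MR^{M/2}\left(\eta R^{M+1}+2(e/R)^{M+1}\right).$$
Because $\sqrt R\ge288e$, the second term contributes at most $2^{-M}/2$. It follows that $\eta\ge R^{-3M}$.

On the other hand, $\eta\le e^\tau/\sqrt d\le R^M/\sqrt d$. Therefore
$$M\log(M/\tau)\ge\tfrac18\log d.$$
Lemma 8 of the Appendix now gives
$$CN\ge M\ge\frac{\log d}{8\log(e+80\,\varepsilon d\log d)}.$$
Together with (7), this proves $n\ge ck\,\mathsf T(d,\varepsilon)$. ∎

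## 4 Upper bound

### 4.1 Removing the eigenbasis

She and Yuen [SY23] showed that acceptance polynomials for conjugation-invariant properties reduce to polynomials in the eigenvalues. The following proposition is the corresponding statement for algorithms.

**Proposition 3.** *Suppose that $f(WUW^*)=f(U)$ for all $W,U\in\mathsf U(d)$. Then $Q_\varepsilon(f)$ equals the query complexity of estimating $f$ under the promise that $U$ is diagonal.*

*Proof.* Only one direction needs proof. Prepare the totally antisymmetric state of $d$ registers of dimension $d$. For any orthonormal eigenbasis $u_1,\dots,u_d$ of $U$, this state equals, up to a phase,
$$\frac1{\sqrt{d!}}\sum_{\sigma\in\mathfrak S_d}\operatorname{sgn}(\sigma)\,|u_{\sigma(1)}\rangle\cdots|u_{\sigma(d)}\rangle.$$

Run the algorithm for diagonal inputs. To answer a query with control bit $b$ and index $j$, swap register $j$ into the query position, apply C-$U$ with control $b$, and swap back. The swaps are controlled on $j$, so this uses one query.

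In the branch $\sigma$, this operation multiplies $|b,j\rangle$ by $z_{\sigma(j)}^b$ and leaves the $d$ registers unchanged. The branches are orthogonal. The output is therefore distributed as on the input $\operatorname{diag}(z_{\sigma(1)},\dots,z_{\sigma(d)})$ for a uniformly random $\sigma$. All these inputs have the value $f(U)$. ∎

From now on, we may assume that one query applies a controlled phase $z_j$ for an index $j$ of our choice. We use the following standard form of quantum signal processing [MW24].

**Lemma 6.** *Let $\psi:\mathbb T\to\mathbb C^2$ be a polynomial of degree at most $N$ with $\|\psi(z)\|=1$. Then $\psi(z)$, including its phase, can be prepared with $N$ queries to the controlled phase $z$.*

*Proof.* For $N\ge1$, the identity $\|\psi\|^2=1$ forces the coefficients $a_0$ and $a_N$ of $\psi$ to be orthogonal. Let $\Pi$ project onto the span of $a_N$. Then $(I-\Pi+\bar z\Pi)\psi$ is a polynomial of norm one and degree at most $N-1$. Prepare it by induction, and apply $I-\Pi+z\Pi$ with one query. ∎

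### 4.2 The determinant as a phase reference

**Proposition 4.** *Let $g$ be continuous and real, and put $t=40/(\varepsilon d)$. Suppose that, for every $s\in[0,t]$, the function $e^{isg}$ is uniformly within $1/(400d)$ of a trigonometric polynomial of degree at most $N$. Then $2Nd$ queries suffice to estimate $S_g$ to error $\varepsilon$ with probability at least $0.8$.*

*Proof.* Choose an integer $M>2$ with $2\pi M/t>2d(\|g\|_{\sup}+\varepsilon)$. For $0\le m<M$, put $s_m=mt/M$.

Divide the approximant of $e^{is_mg}$ by $1+1/(400d)$, and multiply it by $z^N$. This gives a polynomial $q_m$ of degree at most $2N$ such that, on $\mathbb T$,
$$|q_m|\le1,\qquad|q_m(z)-z^Ne^{is_mg(z)}|\le\frac1{200d}.$$
By the Fejér–Riesz theorem, there is a polynomial $\widetilde q_m$ of degree at most $2N$ with $|q_m|^2+|\widetilde q_m|^2=1$. The algorithm is as follows.

1. Prepare the state $M^{-1/2}\sum_m|m\rangle$.
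2. For each $j=1,\dots,d$, controlled on $m$, prepare $q_m(z_j)|0\rangle+\widetilde q_m(z_j)|1\rangle$ in a fresh qubit.
3. Apply the inverse Fourier transform to the first register, and measure it.

In Lemma 6, only the operations between the queries depend on $m$. Step 2 therefore uses $2Nd$ queries in total.

Put $\Phi=\sum_jg(z_j)$. The state after step 2 has inner product within $1/200$ of $1$ with
$$(\det U)^N\,\frac1{\sqrt M}\sum_me^{imt\Phi/M}|m\rangle|0\rangle^{\otimes d}.$$
The trace distance between the two states is thus at most $0.1$.

On the displayed state, step 3 is phase estimation. With probability at least $0.9$, it returns $t\Phi/M$ to within $12\pi/M$ modulo $2\pi$ [BHMT02, Theorem 11]. By the choice of $M$, this determines $\Phi$ to within $12\pi/t<\varepsilon d$. ∎

### 4.3 The trace function

We prove the upper bound in Theorem 2. A query to C-$U^k$ costs $k$ queries, so we may assume that $k=1$. It suffices to treat $g=\operatorname{Re}z$ and $g=\operatorname{Im}z$ separately. The Hadamard test gives $O(\varepsilon^{-2})$, which is the first branch of $\mathsf T$.

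For the second branch, let $t=40/(\varepsilon d)$ and
$$M=\left\lceil30t+\frac{40\log d}{\log(e+(\log d)/t)}\right\rceil.$$
For $s\le t$, the first $M$ terms of the exponential series of $e^{isg}$ form a trigonometric polynomial of degree at most $M-1$. Its error is at most
$$\frac{t^M}{M!}\le\left(\frac{et}M\right)^M\le\exp\left(-\frac M2\log\Big(e+\frac Mt\Big)\right)\le d^{-10}\le\frac1{400d}.$$
The second inequality uses $M\ge30t$, and the third uses Lemma 8. Proposition 4 now gives an algorithm with $2(M-1)d=O(\mathsf T(d,\varepsilon))$ queries. This completes the proof of Theorem 2. ∎

### 4.4 General spectral sums

We prove the upper bound in Theorem 1. Write $\Lambda=\mathsf{Slope}_\varepsilon(h)$ and $\Gamma=\mathsf{Tail}_{\varepsilon,d}(h)$. We will achieve error $C\varepsilon$ with $O(\Lambda+\ell^2\Gamma)$ queries. Rescaling $\varepsilon$ then gives the theorem.

**Decomposition.** For $i\ge0$, let $k_i$ be the least $k$ with $E_k(h)\le2^i\varepsilon$, and put $p_i=V_{k_i+1/2}h$. By (2),
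$$\deg p_i\le2k_i,\qquad\|h-p_i\|_{\sup}\le C2^i\varepsilon.$$
Let $J\ge0$ be the least integer with $2^J\ge\min\{\sqrt d,E_0(h)/\varepsilon\}$. Then $J\le C\ell$ and $4^J\le4d$.

If $k_i\ge1$, then $E_{k_i-1}(h)>2^i\varepsilon$, and hence $\Gamma\ge k_i\min\{d,4^i\}$. Consequently,
$$k_i4^i\le4\Gamma\qquad(0\le i\le J).\tag{11}$$
If $k_J\ge1$, then $E_0(h)/\varepsilon>2^J\ge\sqrt d$. In that case we also have
$$k_Jd\le\Gamma,\qquad\log(2d)\le C\ell.\tag{12}$$

Write
$$h=(h-p_0)+\sum_{i<J}r_i+p_J,\qquad r_i:=p_i-p_{i+1}.$$
Discarding the first term causes an error of at most $C\varepsilon$.

**Sampling the terms $r_i$.** The function $r_i$ is real, has degree at most $2k_i$, and is bounded by $\alpha_i=C2^i\varepsilon$. By the Fejér–Riesz theorem, there are polynomials $q_\pm$ of degree at most $2k_i$ with
$$|q_\pm|^2=\tfrac12(1\pm r_i/\alpha_i).$$
Choose $j$ uniformly at random. Prepare $(q_+(z_j),q_-(z_j))$ by Lemma 6, measure it, and output $\pm\alpha_i$ according to the outcome. This is an unbiased estimator of $S_{r_i}$ that uses $2k_i$ queries.

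Average $\lceil10J\alpha_i^2/\varepsilon^2\rceil$ independent samples at each level, and add the averages. The total variance is at most $\varepsilon^2/10$, so the error is at most $\varepsilon$ with probability at least $0.9$. By (11), the number of queries is
$$O\Big(J\sum_{i<J}k_i4^i\Big)=O(\ell^2\Gamma).$$

**Estimating the term $p_J$.** If $k_J=0$, this term is a known constant. Otherwise, put $g=p_J$, $K=2k_J$ and $V=V_{k_J+1/2}$.

Let $\widetilde h$ be the moving average of $h$ over arcs of length $1/K$. Then
$$\|h-\widetilde h\|_{\sup}\le\omega(h,1/K),\qquad\|\widetilde h'\|_{\sup}\le K\omega(h,1/K).$$
Write $g=V\widetilde h+V(h-\widetilde h)$. Fact 2, Bernstein's inequality and (1) give
$$\|g'\|_{\sup}\le CK\omega(h,1/K)\le C\varepsilon(K+\Lambda).\tag{13}$$

Let $0\le s\le t=40/(\varepsilon d)$ and $F=e^{isg}$. On the strip $|\operatorname{Im}\theta|\le1/K$, Bernstein's inequality applied to $g'$ gives $|\operatorname{Im}g|\le e\|g'\|_{\sup}/K$. Thus $|F|\le e^H$ on this strip, where
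$$H=et\|g'\|_{\sup}/K.$$
Cauchy's estimate yields $\|F^{(\nu)}\|_{\sup}\le(\nu K)^\nu e^H$.

Take $\nu=\lceil H+\log(400\pi d)\rceil$ and $N=\lceil e\nu K\rceil$. Favard's inequality, applied to the real and imaginary parts of $F$, gives
$$E_N(F)\le\pi e^{H-\nu}\le\frac1{400d}.$$
Proposition 4 therefore estimates $S_g$ to error $\varepsilon$ with probability at least $0.8$. By (12) and (13), the number of queries is
$$2Nd\le C\big(\|g'\|_{\sup}/\varepsilon+dK\log(2d)\big)\le C(\Lambda+\ell\,\Gamma).$$

Both stages succeed with probability at least $0.7$. This completes the proof of Theorem 1. ∎

## 5 Applications

### 5.1 What inverse queries save

Let $Q^\pm_\varepsilon(h,d)$ be the complexity when both C-$U$ and C-$U^*$ are available.

**Proposition 5.** *For every continuous real $h$,*
$$\tfrac13\,\mathsf{Slope}_{2\varepsilon}(h)\le Q^\pm_\varepsilon(h,d)\le C\,\mathsf{Slope}_{\varepsilon/C}(h)\,\log^3\big(2+E_0(h)/\varepsilon\big).$$

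*Proof.* The lower bound is Lemma 1. For the upper bound, use the notation of Section 4.4, but take $J\ge1$ minimal with $2^J\ge E_0(h)/\varepsilon$. Then $k_J=0$.

Jackson's inequality and (1) give $E_k(h)\le C\varepsilon(1+\Lambda/(k+1))$. Hence $k_i2^i\le C\Lambda$ for all $i\ge i_0$, where $i_0$ is an absolute constant. Discard the levels below $i_0$, at an error of $C\varepsilon$.

Apply amplitude estimation [BHMT02] to each remaining sampling circuit, with error $\varepsilon/J$ and failure probability $1/(10J)$. Each level costs $O(k_i2^iJ\log(2J))$ queries. Sum over the levels and rescale $\varepsilon$. ∎

### 5.2 The modulus of the trace

Tang and Wright [TW25] formulate trace estimation for $\frac1d|\operatorname{Tr}U|$, which can be estimated without controlled queries.

**Corollary 1.** *For $d\ge4$ and $0<\varepsilon\le1/10$, estimating $\frac1d|\operatorname{Tr}U|$ to error $\varepsilon$ takes $\Theta(\mathsf T(d,\varepsilon))$ forward queries, with or without control.*

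*Proof.* For the upper bound, we use an eigenvector as a phase reference, as in [Kit95]. In the proof of Proposition 3, apply the uncontrolled $U$ to register $j$ when $b=1$, and to register $1$ when $b=0$. Up to a phase in each branch, this simulates the diagonal input with entries $z_{\sigma(j)}/z_{\sigma(1)}$. Its trace has modulus $|\operatorname{Tr}U|$.

For the lower bound, let $d'=\lfloor d/2\rfloor$, $m=d-d'$ and $W\in\mathsf U(d')$. Run the algorithm on $W\oplus I_m$ and on $W\oplus(-I_m)$, and clip its outputs to $[0,1]$. The identity
$$|\operatorname{Tr}W+m|^2-|\operatorname{Tr}W-m|^2=4m\operatorname{Re}\operatorname{Tr}W$$
then gives $\frac1{d'}\operatorname{Re}\operatorname{Tr}W$ to error $5\varepsilon$. Apply Theorem 2. ∎

### 5.3 Schatten distances and the characteristic polynomial

Suppose that $h=\sum_{l\ge0}\gamma_l\operatorname{Re}z^l$, where the $\gamma_l$ with $l>m\ge1$ all have the same sign. Then
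$$c\sum_{2m\le l\le4m}|\gamma_l|\le E_m(h)\le\sum_{l>m}|\gamma_l|.\tag{14}$$
For the first inequality, evaluate $(V_{4m}-V_m)h$ at $z=1$. This operator is bounded and annihilates trigonometric polynomials of degree at most $m$.

**Corollary 2.** *Fix $p>0$ that is not an even integer. For all $d$ and all $\varepsilon\le\varepsilon_0(p)$, the complexity of estimating $\frac1d\|U-I\|_p^p$ is, up to factors polylogarithmic in $1/\varepsilon$,*
$$\varepsilon^{-\max\{1,1/p\}}+\min\left\{\varepsilon^{-2},\ d^{\,1-1/(2p)}\,\varepsilon^{-1/p}\right\}.$$

*Proof.* Here $h=|1-z|^p$, and $\mathsf{Slope}_\varepsilon(h)$ has order $\varepsilon^{-\max\{1,1/p\}}$. The Fourier coefficients of $h$ are asymptotic to a nonzero multiple of $|l|^{-1-p}$. By (14), $E_k(h)$ has order $(k+1)^{-p}$.

For $p\le1/2$, the term $\mathsf{Tail}$ is $O(\varepsilon^{-1/p})$, and the first term dominates. For $p>1/2$, the maximum defining $\mathsf{Tail}$ is attained, up to constants, when $k+1$ has order $\max\{1,(\varepsilon\sqrt d)^{-1/p}\}$. Apply Theorem 1. ∎

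In particular, the normalized trace-norm distance from a known unitary costs $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ queries, up to logarithms. For $p\le1/2$, inverse queries save at most logarithmic factors.

**Corollary 3.** *Let $0<\gamma\le1/2$, and let $\varepsilon$ be below a sufficiently small absolute constant. The complexity of estimating $\frac1d\log|\det(I-(1-\gamma)U)|$ is, up to factors polylogarithmic in $1/(\gamma\varepsilon)$,*
$$\gamma^{-1}\left(\varepsilon^{-1}+\min\{d,\varepsilon^{-2}\}\right).$$

*Proof.* Here $h=-\sum_{l\ge1}l^{-1}(1-\gamma)^l\operatorname{Re}z^l$. Its derivative is $O(1/\gamma)$ everywhere and has order $1/\gamma$ for $\theta\in[\gamma,2\gamma]$. Thus $\mathsf{Slope}_\varepsilon(h)$ has order $1/(\gamma\varepsilon)$.

By (14), $E_{\lceil1/\gamma\rceil}(h)\ge c$. Also $E_0(h)\le\log(1/\gamma)$, and $E_k(h)\le\varepsilon$ once $k+1\ge\gamma^{-1}\log(e/\varepsilon)$. These bounds determine $\mathsf{Tail}$ up to logarithms. Apply Theorem 1. ∎

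### 5.4 Expectation values in a known state

**Corollary 4.** *Let $\rho$ be a known state, let $h$ be continuous and real, and put $f(U)=\operatorname{Tr}\rho\,h(U)$. The lower bound of Theorem 1 holds for $Q_\varepsilon(f)$ in every dimension. The upper bound holds whenever $d\ge(CE_0(h)/\varepsilon)^2$.*

*Proof.* In the Fourier transform of an eigenbasis of $\rho$, every diagonal entry of $\rho$ equals $1/d$. On unitaries that are diagonal in this basis, $f=S_h$. Proposition 3 gives the lower bound.

Under the assumption on $d$, we have $k_J=0$ in Section 4.4, so only the sampling stage is needed. Run its circuits with C-$U$ acting on a fresh copy of $\rho$. This gives unbiased estimators of $\operatorname{Tr}\rho\,r_i(U)$ with the same range and cost. ∎

## A Appendix

**Lemma 7.** *Let $Y$ be a polynomial of degree at most $M$ with coefficients in a Hilbert space. Suppose that*
$$\Big\|\int_0^1(1-x)^jY(x)\,dx\Big\|\le\zeta\qquad(0\le j\le M).$$
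*Then every coefficient of $Y$ has norm at most $144^M\zeta$.*

*Proof.* The shifted Legendre polynomials
$$L_j(x)=\sum_{l=0}^j(-1)^{j+l}\binom jl\binom{j+l}lx^l$$
are orthogonal on $[0,1]$. They satisfy $\int_0^1L_j^2=1/(2j+1)$ and $L_j(1-x)=(-1)^jL_j(x)$. The absolute values of their coefficients sum to at most $2^j\sum_l\binom jl2^l=6^j$.

Expanding $L_j$ in powers of $1-x$ gives $\|\int_0^1L_jY\|\le6^j\zeta$. Since
$$Y=\sum_{j\le M}(2j+1)\Big(\int_0^1L_jY\Big)L_j,$$
each coefficient of $Y$ has norm at most $(M+1)^236^M\zeta\le144^M\zeta$. ∎

**Lemma 8.** *Let $t,L>0$ and $a\ge1$. Put $y(M)=M\log(e+M/t)$ and $M_*=L/\log(e+L/t)$.*

- *If $M\ge2aM_*$, then $y(M)\ge aL$.*
- *If $y(M)\ge L/a$, then $M\ge M_*/a$.*

*Proof.* Since $M_*\le L$, we have $y(M_*)\le L$. With $u=e+L/t$, we also have
$$e+M_*/t\ge u/\log u\ge\sqrt u,$$
and so $y(M_*)\ge L/2$. Both claims follow because $y(M)/M$ is increasing. ∎
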